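\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,parskip}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bN}{\bm{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\se}{se}

\begin{document}
\title[Halving the Entropy Exponent]{Halving the Entropy Exponent: Minimax Uniform Mean Estimation with Multiway Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

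\begin{abstract}
Maximal inequalities for $K$-way clustered arrays multiply a Hoeffding component of order $k$ by $t^{k/2}$, where $t$ is the entropy of the function class or the logarithm of the inverse error probability. This paper asks whether that factor is forced by the data or only by the use of the sample mean. Given any moment beyond the second, we determine the minimax error up to constants. For $t$ up to a power of the number of clusters, it is the largest \emph{running median} of $K$ terms whose maximum governs the sample mean. A cluster-reweighting estimator attains this rate simultaneously over a VC-type class, with no knowledge of the sizes of the components. In particular, the optimal error is $t^{\lceil K/2\rceil/2}$ standard errors instead of $t^{K/2}$, so sub-Gaussian estimation is possible for two-way arrays and impossible for three-way arrays. Both bounds rest on P\'olya's theorem on two-point interpolation.
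\end{abstract}

\maketitle

\section{Introduction}

When the expectations $Pf$ can be estimated simultaneously over a class $\calF$, the function $f$ may be chosen from the same data on which it is evaluated. \citet{CC} use this principle to remove cross-fitting from debiased machine learning under multiway clustering. Their main tool, which builds on \citet{DDG} and \citet{CKS}, is a local maximal inequality for the Hoeffding components of a separately exchangeable array. For a class of entropy $t$, its leading term multiplies the scale of a component of order $k$ by $t^{k/2}$.

The same exponent runs through the theory of $U$-statistics and $U$-processes; see, among others, \citet{AG}, \citet{GLZ}, \citet{CK} and \citet{MY}. For the sample mean it cannot be lowered, because a component of order $k$ can behave like a product of $k$ Gaussian variables. It matters whenever the low-order components are weak, as with interactive effects. Inference at a fixed level in that regime is studied by \citet{Menzel} and, recently, by \citet{HLSW} and \citet{LeMinh}.

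However, the sample mean is only one estimator. For i.i.d.\ data, other estimators achieve Gaussian deviations under heavy tails \citep{Catoni,DLLO}, even uniformly over a class \citep{BM}. For $U$-statistics, the closest result to ours is that of \citet{JL}. Their median-of-means estimator has error of order $(t/n)^{k/2}$ at confidence $1-\exp(-t)$ for a canonical kernel of order $k$ with finite variance. In each case, the aim is to match the tail behaviour that the sample mean would have under light tails. To our knowledge, it has not been asked whether this is the right benchmark once $k\ge2$.

This paper shows that it is not, and finds the right one. Suppose that $r>2$ moments exist, and let $n$ be the smallest number of clusters in any dimension. Let $a_j$ be the scale of the part of the sample mean made of components of order at least $j$, and put $\rho_j=t^{j/2}a_j$. The sample mean can err by $\max_j\rho_j$. For $t\le n^{(r-2)/(2r-2)}$, we prove that the minimax error is
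\begin{equation}\label{eq:intro}
\rho_1\ \vee\ \med(\rho_1,\rho_2,\rho_3)\ \vee\ \med(\rho_1,\dots,\rho_5)\ \vee\ \cdots
\end{equation}
up to constants. This range contains every entropy allowed by the rate condition of \citet{CC}. For arrays with equal sides, we also obtain the minimax rate for $t$ up to a constant multiple of $n$. By \eqref{eq:intro}, a single component of order $k$ costs $t^{\lceil k/2\rceil/2}$. A two-way interaction is therefore no more expensive than a row effect. The gain is present for bounded data, so it is not an effect of robustness to heavy tails.

The estimator reweights the clusters within $\chi^2$-balls so as to make the weighted mean insensitive to further reweighting. Its analysis has two parts. A deterministic inequality, derived from a theorem of \citet{Polya}, shows that any two insensitive weightings give nearly the same value. A balancing inequality shows that, with exponentially high probability, some weighting returns all Hoeffding components to their typical size. Optimising a certificate over weights that remain stable under deletion is an idea from robust statistics \citep{SCV,DKP}. The duality between $\chi^2$-balls and empirical variances is familiar from empirical likelihood and from \citet{DN}.

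Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} gives the estimator and the main results. Section~\ref{sec:tools} states the two inequalities just described, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

Fix $K\ge1$. Let $(X_{\bi})_{\bi\in\N^K}$ be separately exchangeable and dissociated, with marginal law $P$. That is, its law is unchanged by permuting the indices of each dimension, and sub-arrays that share no index in any dimension are independent. We observe the cells in $[\bN]=\prod_k[N_k]$, where $[m]=\{1,\dots,m\}$. Put $N=\prod_kN_k$, $n=\min_kN_k$ and $\overline N=\max_kN_k$. For $e\subset[K]$, put $\bi_e=(i_k)_{k\in e}$ and $N_e=\prod_{k\in e}N_k$.

By the Aldous--Hoover--Kallenberg representation \citep[Chapter 7]{Kallenberg}, we may take
\[
X_{\bi}=\tau\bigl(\{U^e_{\bi_e}\}_{\emptyset\ne e\subset[K]}\bigr)
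\]
for a measurable $\tau$ and independent uniform shocks $U^e_{\bi_e}$. A shock $U^e$ \emph{involves} the dimensions in $e$. Let $P_ef$ be the conditional expectation of $f(X_{\bi})$ given $\{U^{e'}_{\bi_{e'}}\}_{e'\subset e}$, and let $\pi_ef(\bi_e)=\sum_{e'\subset e}(-1)^{|e\setminus e'|}P_{e'}f$. This gives the Hoeffding-type decomposition of \citet{CKS}:
\begin{equation}\label{eq:hoeffding}
f(X_{\bi})=Pf+\sum_{e\ne\emptyset}\pi_ef(\bi_e).
\end{equation}
Integrating out the shocks that involve $k$ sends $P_{e'}f$ to $P_{e'\setminus\{k\}}f$. It therefore annihilates $\pi_ef$ whenever $k\in e$, a property we call \emph{degeneracy}. The sample mean $\E_Nf$ has variance $\se(f)^2=\sum_{e\ne\emptyset}\|\pi_ef\|_2^2/N_e$.

Throughout, $r\in(2,\infty)$ is fixed. The \emph{profile} of $f\in L_r(P)$ is the non-increasing vector $a(f)$ given by
\[
a_j(f)=\max_{|e|\ge j}s_e(f),\qquad s_e(f)=\|\pi_ef\|_r/\sqrt{N_e},\qquad j\in[K].
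\]
For interpretation we sometimes assume that
\begin{equation}\label{eq:equiv}
\|\pi_ef\|_r\le\kappa\|\pi_ef\|_2\quad\text{for all }e\ne\emptyset.
\end{equation}
Then $a_1(f)$ is comparable to $\se(f)$, and $a_j(f)$ to the standard deviation that remains after the components of order below $j$ are removed.

\subsection*{Notation}
Constants $c,C>0$ depend only on $K$ and $r$ unless stated otherwise, and may change between occurrences. A class $\calF$ is pointwise measurable if each member is a pointwise limit of a sequence from a fixed countable subclass. It is VC-type with envelope $F$ and characteristics $A\ge3$, $v\ge1$ if, for all finitely supported probability measures $Q$ and all $\epsilon\in(0,1]$, it is covered by at most $(A/\epsilon)^v$ balls of radius $\epsilon\|F\|_{Q,2}$ in $L_2(Q)$. For $x\in[0,\infty)^K$, the \emph{largest running median} is
\[
\calM(x)=\max_{1\le l\le\lceil K/2\rceil}\med(x_1,\dots,x_{2l-1}).
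\]
This map is monotone and positively homogeneous, commutes with adding a constant to every coordinate, and satisfies $\calM(x)\ge x_1$.

\section{Uniform Mean Estimation by Reweighting}\label{sec:main}

\subsection{The estimator}
The only tuning parameter is $t\in[1,n/4]$. The admissible weights in dimension $k$ are
\[
\calW_k(t)=\Bigl\{w\in\R^{N_k}:\ \sum_iw_i=1,\ \sum_i(N_kw_i-1)^2\le t\Bigr\},
\]
and $\calW(t)=\prod_k\calW_k(t)$. We attach two kinds of vectors to $w\in\calW_k(t)$.
\begin{enumerate}
\item A \emph{trimming} of $w$ is a vector $w_B=(w-w1_B)/(1-w(B))$ with $|B|\le t$, where $w(B)=\sum_{i\in B}w_i$. It is well defined by Lemma~\ref{lem:trim}, and $w_\emptyset=w$.
\item A \emph{contrast} of $w$ is a vector $u$ with $\supp u\subset\supp w$, $\sum_iu_i=0$ and $\|u\|_2\le\sqrt t/N_k$.
\end{enumerate}
For $Y_{\bi}=f(X_{\bi})$, write $Y[y^1,\dots,y^K]=\sum_{\bi}Y_{\bi}\prod_ky^k_{i_k}$. For $\bw=(w^1,\dots,w^K)\in\calW(t)$ and $j\in[K]$, let
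\[
D_j(\bw)=\max\bigl|Y[y^1,\dots,y^K]\bigr|,
\]
where $y^k$ is a contrast of $w^k$ for $j$ values of $k$ and a trimming of $w^k$ for the others. Thus $D_j$ measures the $j$-th order sensitivity of the weighted mean to the weights. With $D=(D_1,\dots,D_K)$, define
\begin{equation}\label{eq:estimator}
\widehat{\bw}\in\arg\min_{\bw\in\calW(t)}\calM(D(\bw)),\qquad \widehat P_tf=Y[\widehat{\bw}].
\end{equation}
The criterion is lower semicontinuous in $\bw$ and semialgebraic in $(Y,\bw)$, so a measurable minimiser exists. It uses neither $r$, the profile, nor the latent shocks.

\subsection{Main results}
For a non-increasing $a\in[0,\infty)^K$ and $1\le t\le n$, put
\[
\lambda=1\vee\frac{t^{1-1/r}}{n^{1/2-1/r}},\qquad
\rho_j=t^{j/2}\max_{k\ge j}\lambda^{k-j}a_k,\qquad
R_t(a)=\calM(\rho_1,\dots,\rho_K).
\]
We always have $\lambda\le\sqrt t$. If $t\le n^{(r-2)/(2r-2)}$, then $\lambda=1$ and $\rho_j=t^{j/2}a_j$, so $R_t(a)$ is the quantity in \eqref{eq:intro}.

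\begin{theorem}[Adaptive uniform upper bound]\label{thm:upper}
Let $1\le t\le n/4$.
\begin{enumerate}[(i)]
\item For each $f\in L_r(P)$, with probability at least $1-C\exp(-ct)$,
\[
|\widehat P_tf-Pf|\le C\,R_t(a(f)).
\]
\item Let $\calF\subset L_r(P)$ be pointwise measurable and VC-type, with $0<\|F\|_{P,2}<\infty$. Let $\varepsilon\in(0,1]$ and $t\ge Cv\log(A\overline N/\varepsilon)$. Then, on an event of probability at least $1-C\exp(-ct)$,
\[
|\widehat P_tf-Pf|\le C\bigl\{R_t(a(f))+\varepsilon\|F\|_{P,2}\bigr\}\quad\text{for every }f\in\calF.
\]
\end{enumerate}
\end{theorem}

Section~\ref{pf:upper} contains the proof. In part (ii), each function is charged according to its own profile. For the converse, take $X_{\bi}\in\R^M$ and let $\calF$ consist of the $M$ coordinate maps. Let $\mathfrak m(M,\delta,a)$ be the infimum of those $x$ for which some estimator $\widetilde P$ satisfies
\[
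\Pr\Bigl(\max_{f\in\calF}|\widetilde Pf-Pf|>x\Bigr)\le\delta
\]
under every separately exchangeable, dissociated law with $a(f)\le a$ coordinatewise for all $f\in\calF$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $M\ge1$, $0<\delta\le1/16$ and $t=\log(M/\delta)\le n$. Suppose that $t\le n^{(r-2)/(2r-2)}$ or that $N_1=\dots=N_K$. Then, for every non-increasing $a\in[0,\infty)^K$,
\[
\mathfrak m(M,\delta,a)\ge c\,R_t(a).
\]
If also $t\le cn$, then $\mathfrak m(M,\delta,a)\le C\,R_t(a)$.
\end{theorem}

Section~\ref{pf:minimax} contains the proof. For $a=(s,\dots,s)$, the $\rho_j$ are non-decreasing in $j$, so
\begin{equation}\label{eq:flat}
R_t(a)=t^{\lceil K/2\rceil/2}\lambda^{\lfloor K/2\rfloor}s.
\end{equation}
This gives the optimal error in units of the standard error.

\begin{corollary}[Sub-Gaussian estimation]\label{cor:subg}
Let $\log16\le t\le(n/4)\wedge n^{(r-2)/(2r-2)}$. Under \eqref{eq:equiv}, with probability at least $1-C\exp(-ct)$,
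\[
|\widehat P_tf-Pf|\le C\kappa\,t^{\lceil K/2\rceil/2}\se(f).
\]
Conversely, for every estimator there is a law satisfying \eqref{eq:equiv} with $\kappa=2^K$ under which the error is at least $c\,t^{\lceil K/2\rceil/2}\se(f)>0$ with probability greater than $\exp(-t)$. Hence the sub-Gaussian rate $\sqrt t\,\se(f)$ is attainable if and only if $K\le2$.
\end{corollary}

To see why two and three dimensions differ, let $Y_{ij}=\mu+\alpha_i\gamma_j$ with centred effects. The sample mean errs by $\bar\alpha\bar\gamma$. When this error is unusually large, the row or column means are unusually dispersed, and a small change of weights removes the dispersion and the error together. This works because a quadratic polynomial that is stationary at two points is constant. A cubic need not be: $3x^2-2x^3$ is stationary at $0$ and at $1$. The lower bound for $K=3$ is built from this polynomial.

\begin{remark}[Comparison with the sample mean]
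Take $Y_{\bi}=c\,a_k\sqrt{N_{[k]}}\prod_{l\le k}g_{l,i_l}$ with independent standard normal $g_{l,i}$. For small $c$, its profile is at most $a$. Its sample mean is $c\,a_k$ times a product of $k$ independent standard normals. With $M$ independent copies, the $(1-\delta)$-quantile of the largest error is at least $c\,t^{k/2}a_k$. The exponent in Corollary 1 of \citet{CC} is therefore sharp for $\E_N$.

With $\varepsilon=1/N$, Theorem~\ref{thm:upper}(ii) uses their entropy $t\asymp v\log(A\vee\overline N)$. Under \eqref{eq:equiv}, $R_t(a(f))\le\max_et^{|e|/2}s_e(f)$ is never of larger order than the sum of their leading terms, and the envelope enters only through $\|F\|_{P,2}/N$. For example, let $K=2$, $r=4$, $N_1=N_2=n$, $a_1=a_2=1/n$ and $t=n^{1/3}$. The error then falls from $n^{-2/3}$ to $n^{-5/6}$. There is no gain in rate when $\rho_1$ is the largest term.
\hfill$\lozenge$\end{remark}

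\begin{remark}[$U$-statistics]
Splitting an i.i.d.\ sample into $K$ groups of size $n$ turns a kernel $h$ of order $K$ into an array. If $h-\E h$ is canonical, Theorem~\ref{thm:upper} and \eqref{eq:flat} give the error
\[
C\|h-\E h\|_r\,t^{\lceil K/2\rceil/2}\lambda^{\lfloor K/2\rfloor}n^{-K/2}.
\]
For a fixed kernel with $r>2$ moments and $K\ge2$, this is of smaller order than the bound $(t/n)^{K/2}$ of \citet[Theorem 1]{JL} whenever $t\to\infty$ and $t=o(n)$.
\hfill$\lozenge$\end{remark}

\begin{remark}[Scope]
The classes in Theorem~\ref{thm:minimax} allow a low-order component to be as large as a higher-order one. The lower bound does not address models in which low-order components are known to vanish exactly. Our results concern point estimation at a level fixed in advance, and we make no claim about adaptive confidence intervals of the same width.
\hfill$\lozenge$\end{remark}

\subsection{A convex programme for two-way arrays}
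Problem \eqref{eq:estimator} is not convex, and we have no efficient algorithm for it in general. For bounded two-way arrays, one constrained least-squares fit suffices. Define
\[
V(w)^2=\min_{\mu\in\R}\frac1{N_2}\sum_{j}\Bigl(\sum_iw_iY_{ij}-\mu\Bigr)^2,\qquad \check w\in\arg\min_{w\in\calW_1(t)}V(w),
\]
and $\check P_tf=N_2^{-1}\sum_{i,j}\check w_iY_{ij}$. These weights make the column means as flat as possible. They resemble the unit weights of synthetic difference-in-differences \citep{SDID}.

\begin{theorem}[Two-way arrays]\label{thm:two}
Let $K=2$, let $f$ be bounded, and put $\bar s=\max_{e\ne\emptyset}\|\pi_ef\|_\infty/\sqrt{N_e}$. If $1\le t\le(n/4)\wedge n^{(r-2)/(2r-2)}$, then $|\check P_tf-Pf|\le C\sqrt t\,\bar s$ with probability at least $1-C\exp(-ct)$.
\end{theorem}

The proof appears in Section~\ref{pf:two}.

\section{Interpolation and Balancing Inequalities}\label{sec:tools}

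The first inequality holds for every real array $Y$.

\begin{theorem}[Interpolation inequality]\label{thm:interp}
For $1\le t\le n/4$ and all $\bw,\bw'\in\calW(t)$,
\[
|Y[\bw]-Y[\bw']|\le C\bigl\{\calM(D(\bw))+\calM(D(\bw'))\bigr\},
\]
where $C$ depends only on $K$.
\end{theorem}

The second inequality concerns partial averages of the components. For $e\subset d\subset[K]$ with $d\ne\emptyset$, put
\[
\pi_df[\bi_e;\bw]=\sum_{\bi_{d\setminus e}}\pi_df(\bi_d)\prod_{k\in d\setminus e}w^k_{i_k}.
\]
Let $\supp w^k\subset G_k\subset[N_k]$ and $G_e=\prod_{k\in e}G_k$. We say that $\bw$ is \emph{$\Lambda$-balanced for $f$ on $(G_k)$} if, for all such pairs $(d,e)$,
\begin{equation}\label{eq:balance}
\Bigl(\frac1{N_e}\sum_{\bi_e\in G_e}\bigl|\pi_df[\bi_e;\bw]\bigr|^r\Bigr)^{1/r}\le\Lambda\,\|\pi_df\|_r\prod_{k\in d\setminus e}\frac{\lambda}{\sqrt{N_k}}.
\end{equation}
For $e=\emptyset$, the left side is the absolute value of the weighted mean of $\pi_df$.

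\begin{theorem}[Balancing inequality]\label{thm:balance}
Let $f\in L_r(P)$ and $1\le t\le n/4$. With probability at least $1-C\exp(-ct)$, some $\bw\in\calW(t)$ is $C$-balanced for $f$ on some sets $(G_k)$.
\end{theorem}

The proofs appear in Sections~\ref{pf:interp} and~\ref{pf:balance}. When $\lambda=1$, the right side of \eqref{eq:balance} does not depend on $t$. The balancing weights depend on the latent shocks and cannot be computed. Theorem~\ref{thm:interp} transfers their accuracy to $\widehat{\bw}$.

\section{Conclusion}\label{sec:conclusion}
The entropy exponent $k/2$ for separately exchangeable arrays is a property of the sample mean. With more than two moments and moderate entropy, the data force only $\lceil k/2\rceil/2$, and components of different orders combine through running medians. Two questions remain open: efficient computation for $K\ge3$, and the exact rate for arrays with very unequal sides when $t>n^{(r-2)/(2r-2)}$.

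\appendix
\section{Appendix}

\subsection{Proofs of the main results}
The proofs use Lemmas~\ref{lem:trim}--\ref{lem:approx}, which are established in Section~\ref{sec:aux}.

\subsubsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}\quad

\textbf{Step 1: trimming preserves balance.} Let $\bw$ be $\Lambda$-balanced on $(G_k)$, and replace one vector $w^k\in\calW_k(t)$ by a trimming $w^k_B$. Only pairs with $k\in d\setminus e$ are affected. Their new partial average is
\[
\frac{1}{1-w^k(B)}\Bigl\{\pi_df[\bi_e;\bw]-\sum_{i\in B\cap G_k}w^k_i\,\pi_df[(\bi_e,i);\bw]\Bigr\}.
\]
By Lemma~\ref{lem:trim}, the prefactor is at most $2$. The same lemma and H\"older's inequality give, for any $(x_i)$,
\[
\Bigl|\sum_{i\in B\cap G_k}w_i^kx_i\Bigr|\le2\Bigl(\frac t{N_k}\Bigr)^{1-1/r}\Bigl(\frac1{N_k}\sum_{i\in G_k}|x_i|^r\Bigr)^{1/r}.
\]
Moreover $(t/N_k)^{1-1/r}\le\lambda/\sqrt{N_k}$. Using \eqref{eq:balance} for $(d,e)$ and $(d,e\cup\{k\})$, we find that the new weights are $6\Lambda$-balanced on the same sets. Trimming in all dimensions costs at most $6^K$.

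\textbf{Step 2: balance bounds the criterion.} Let $\bw\in\calW(t)$ be $C$-balanced for $f$. Let $|e|=j\ge1$, let $u^k$ be a contrast of $w^k$ for $k\in e$, and let $\widetilde w^k$ be a trimming of $w^k$ for $k\notin e$. Contrasts sum to zero, so only the terms $d\supset e$ of \eqref{eq:hoeffding} contribute to the multilinear form. By Cauchy--Schwarz and Step 1, the term $d$ contributes at most
\[
\frac{t^{j/2}}{\sqrt{N_e}}\Bigl(\frac1{N_e}\sum_{\bi_e\in G_e}\bigl|\pi_df[\bi_e;\widetilde{\bw}]\bigr|^2\Bigr)^{1/2}\le C\,t^{j/2}\lambda^{|d|-j}s_d(f).
\]
Also, \eqref{eq:balance} with $e=\emptyset$ gives $|Y[\bw]-Pf|\le C\sum_d\lambda^{|d|}s_d(f)$. Since $\lambda\le\sqrt t$, we obtain, with $\rho_j$ computed from $a(f)$,
\begin{equation}\label{eq:oracle}
D_j(\bw)\le C\rho_j\quad(j\in[K]),\qquad|Y[\bw]-Pf|\le C\rho_1.
\end{equation}

\textbf{Step 3: part (i).} By Theorem~\ref{thm:interp} and the minimality of $\widehat{\bw}$, every $\bw\in\calW(t)$ satisfies
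\begin{equation}\label{eq:master}
|\widehat P_tf-Pf|\le|Y[\bw]-Pf|+C\calM(D(\bw)).
\end{equation}
Take $\bw$ from Theorem~\ref{thm:balance} and apply \eqref{eq:oracle}.

\textbf{Step 4: part (ii).} Scale so that $\|F\|_{P,2}=1$. Take the partition of Lemma~\ref{lem:approx}, and put $m=\lfloor t/128\rfloor$. In each part, choose a representative whose value of $R_t(a(\cdot))$ is within $\varepsilon$ of the infimum over that part. Apply Theorem~\ref{thm:balance} at level $t/64$ to every representative. Since $\lambda$ is non-decreasing in $t$, the resulting weights are also balanced at level $t$. By the lower bound on $t$ and a union bound, these events and the event of Lemma~\ref{lem:approx} hold together with probability at least $1-C\exp(-ct)$.

Let $f$ have representative $f'$, with balancing weights $\bw'\in\calW(t/64)$. Lemma~\ref{lem:approx} supplies sets $B_k$ with $|B_k|\le t/64$. Trim $\bw'$ by these sets to obtain $\bw$. Then $\bw\in\calW(t)$ by Lemma~\ref{lem:trim}, and $\bw$ is $C$-balanced for $f'$ by Step 1. Hence \eqref{eq:oracle} holds for $f'$.

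The arrays of $f$ and $f'$ differ by at most $\varepsilon$ on $\prod_k\supp w^k$. Every trimming or contrast of $w^k$ has $\ell_1$-norm at most $3$. Replacing $f'$ by $f$ therefore changes $Y[\bw]$ and each $D_j(\bw)$ by at most $3^K\varepsilon$. Finally, $|Pf-Pf'|\le\varepsilon$ and $R_t(a(f'))\le R_t(a(f))+\varepsilon$. The claim follows from \eqref{eq:master}. \qed

\subsubsection{Proof of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:subg}}\label{pf:minimax}\quad

For the upper bound, apply Theorem~\ref{thm:upper}(i) at level $C't$ to each coordinate, with $C'$ large, and take a union bound. Changing $t$ to $C't$ changes $R_t(a)$ by a bounded factor. For the lower bound, assume $R:=R_t(a)>0$.

\textbf{Step 1: a polynomial.} Put $L=\{j:\rho_j\ge R\}$, and take $\phi$ from Lemma~\ref{lem:polya}(iii). Let $\Phi:\R^K\to\R$ be the symmetric function, affine in each variable, with $\Phi(x,\dots,x)=\phi(x)$. Expanding around $(\omega,\dots,\omega)$ for $\omega\in\{0,1\}$ gives
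\begin{equation}\label{eq:polar}
\Phi(x)=\omega+\sum_{e:\,|e|\in L}b^\omega_{|e|}\prod_{k\in e}(x_k-\omega),\qquad b_j^\omega=\frac{\phi^{(j)}(\omega)}{j!\binom Kj}.
\end{equation}
There are finitely many possible sets $L$, so $|b_j^\omega|\le C$.

\textbf{Step 2: two laws.} Let $\beta_k^2=8KN_k/t$. Under hypothesis $\omega$, let $x_{k,i}\in\{\pm\beta_k\}$ be independent with mean $\omega$. If $\lambda=1$, put $d(e)=e$. If $\lambda>1$, then all $N_k$ equal $n$, and we choose $d(e)\supset e$ so that $k=|d(e)|$ attains the maximum defining $\rho_{|e|}$. In that case, let $\gamma=t/(16Kn)$, and take further independent variables $\zeta_{k,i}$ equal to $1-1/\gamma$ with probability $\gamma$ and to $1$ otherwise. They are centred, and $\|\zeta_{k,i}\|_r\le2\gamma^{1/r-1}\le C\sqrt n/\lambda$.

With $h=c_1R$, define the separately exchangeable, dissociated array
\[
Y^\omega_{\bi}=h\Bigl\{\omega+\sum_{e:\,|e|\in L}b^\omega_{|e|}\prod_{k\in e}(x_{k,i_k}-\omega)\prod_{k\in d(e)\setminus e}\zeta_{k,i_k}\Bigr\}.
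\]
Its mean is $h\omega$, and its component $\pi_d$ is the sum of the terms with $d(e)=d$. Such a term has $R\le\rho_{|e|}=t^{|e|/2}\lambda^{|d|-|e|}a_{|d|}$. Its $L_r$-norm divided by $\sqrt{N_d}$ is thus at most
\[
Ch\,t^{-|e|/2}\lambda^{|e|-|d|}\le Cc_1a_{|d|}.
\]
For small $c_1$, both laws have profile at most $a$.

\textbf{Step 3: overlap.} The Kullback--Leibler divergence of the law of one $x_{k,i}$ under $\omega=1$ from its law under $\omega=0$ is at most the $\chi^2$-divergence $\beta_k^{-2}$. The total over the sample is at most $t/8$. Two laws with divergence $\Delta$ have overlap $\int\min(dQ_0,dQ_1)\ge\exp(-\Delta)/2$ \citep[Lemma 2.6]{Tsybakov}.

When the $\zeta_{k,i}$ are used, they all equal $1$ with probability $(1-\gamma)^{Kn}\ge\exp(-t/8)$. On this event, or always if $\lambda=1$, \eqref{eq:polar} gives $Y^\omega_{\bi}=h\Phi(x_{1,i_1},\dots,x_{K,i_K})$ under both hypotheses. The two laws of the observed array therefore have overlap $q\ge\exp(-t/4)/2$.

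\textbf{Step 4: many coordinates.} Generate $M$ independent coordinates, each with its own uniform $\omega$. An estimator whose maximal error is below $h/2$ identifies all $M$ bits. The largest possible probability of doing so is $(1-q/2)^M\le\exp(-Mq/2)$. Since
\[
Mq/2\ge M^{3/4}\delta^{1/4}/4\ge2\delta\quad\text{and}\quad1-\exp(-2\delta)>\delta,
\]
we conclude that $\mathfrak m(M,\delta,a)\ge h/2$.

For Corollary~\ref{cor:subg}, the upper bound follows from Theorem~\ref{thm:upper}(i), \eqref{eq:flat} and $a_1(f)\le\kappa\se(f)$. For the converse, use the construction with $M=1$, $a=(1,\dots,1)$ and $\lambda=1$. Both laws have $0<\se(f)\le2^{K/2}$. They satisfy \eqref{eq:equiv} with $\kappa=2^K$, because $\beta_k+1\le2(\beta_k^2-1)^{1/2}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:two}}\label{pf:two}\quad

Here $\lambda=1$. Write $\pi_1,\pi_2,\pi_{12}$ for the components of $f$. Given the column shocks, the rows $(\pi_{12}(i,j))_{j}$ are i.i.d.\ and centred in $L_r$ of the uniform law on $[N_2]$. Lemma~\ref{lem:one} gives $w\in\calW_1(t)$ such that
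\[
V(\check w)\le V(w)\le\|\pi_2\|_\infty+C\|\pi_{12}\|_\infty/\sqrt{N_1}\le C\sqrt{N_2}\,\bar s.
\]

Next, run the construction of Section~\ref{pf:balance}, enlarging $G_1$ to $[N_1]$ after its first step. For pairs with $1\in e$ we then have $Q_1\le\|\pi_df\|_\infty$, and the second step is unchanged. This gives $\bw\in\calW(t)$ satisfying \eqref{eq:balance} with $G_1=[N_1]$ and with $\|\pi_df\|_\infty$ on the right. In particular, $|Y[\bw]-Pf|\le C\bar s$.

Let $w^0$ be the uniform weights on the columns. Then
\[
\check P_tf-Y[\bw]=Y[\check w,w^0-w^2]+Y[\check w-w^1,w^2].
\]
The first term is at most $\sqrt{t/N_2}\,V(\check w)\le C\sqrt t\,\bar s$ in absolute value. The vector $\check w-w^1$ sums to zero and has norm at most $2\sqrt t/N_1$. The Cauchy--Schwarz bound in Step 2 of Section~\ref{pf:upper} thus gives $C\sqrt t\,\bar s$ for the second term. Each of the two events used fails with probability at most $C\exp(-ct)$. \qed

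\subsubsection{Proof of Theorem~\ref{thm:interp}}\label{pf:interp}\quad

Each admissible weight vector has at most $t$ zero entries. Trim $w^k$ by the zero set of $w'^k$, and conversely, to obtain $\widetilde{\bw}$ and $\widetilde{\bw}'$. Both are supported on $\supp w^k\cap\supp w'^k$ in dimension $k$. By Lemma~\ref{lem:trim}, $(\widetilde w^k-w^k)/7$ is a contrast of $w^k$. Changing one dimension at a time gives
\[
|Y[\widetilde{\bw}]-Y[\bw]|\le7KD_1(\bw),\qquad|Y[\widetilde{\bw}']-Y[\bw']|\le7KD_1(\bw').
\]
Put $u^k=\widetilde w'^k-\widetilde w^k$. Both trimmed vectors lie in $\calW_k(64t)$, so $u^k/16$ is a contrast of both $w^k$ and $w'^k$. The polynomial $\phi(x)=Y[\widetilde w^1+xu^1,\dots,\widetilde w^K+xu^K]$ has degree at most $K$, and
\[
|\phi^{(j)}(0)|\le j!\binom Kj16^jD_j(\bw),\qquad|\phi^{(j)}(1)|\le j!\binom Kj16^jD_j(\bw').
\]
Apply Lemma~\ref{lem:polya}(ii), and recall that $D_1\le\calM(D)$. \qed

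\subsubsection{Proof of Theorem~\ref{thm:balance}}\label{pf:balance}\quad

Let $\calA_k$ be generated by the shocks of the observed array that involve only dimensions in $[k]$. We construct $\calA_k$-measurable $(G_k,w^k)$ for $k=1,\dots,K$ in turn.

Fix a pair $(d,e)$. Obtain $T_k(\bi_{e\cap[k]})$ from $\pi_df(\bi_d)$ by setting $i_l=1$ for $l>k$ and averaging $i_l$ against $w^l$ for $l\in(d\setminus e)\cap[k]$. Put
\[
Q_k^r=\frac1{N_{e\cap[k]}}\sum_{\bm j\in G_{e\cap[k]}}\E\bigl[|T_k(\bm j)|^r\mid\calA_k\bigr].
\]
Then $Q_0=\|\pi_df\|_r$, and $Q_K$ is the left side of \eqref{eq:balance}. If $k\notin d$, then $Q_k=Q_{k-1}$. It suffices to show that, given $\calA_{k-1}$, with probability at least $1-C\exp(-ct)$ we can choose $(G_k,w^k)$ so that, for all pairs at once,
\begin{equation}\label{eq:step}
Q_k\le CQ_{k-1}\quad(k\in e),\qquad Q_k\le\frac{C\lambda}{\sqrt{N_k}}Q_{k-1}\quad(k\in d\setminus e).
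\end{equation}

Condition on $\calA_{k-1}$, which fixes the earlier sets and weights, and let $k\in d$. Let $T^{(i)}$ be $T_{k-1}$ with the $k$-th index equal to $i$ instead of $1$. The remaining shocks that enter $T^{(i)}$ fall into three groups:
\begin{enumerate}
\item $V_i$, those that involve $k$ and no later dimension;
\item $Z_i$, those that involve $k$ and some later dimension;
\item $Z_0$, those that involve some later dimension but not $k$.
\end{enumerate}
All these groups are independent, the pairs $(V_i,Z_i)$ are i.i.d., and passing to $\calA_k$ reveals the $V_i$ but not $Z_0$ or the $Z_i$. We have $T^{(i)}(\bm j)=T(\bm j,Z_0,V_i,Z_i)$ for a function $T$ that does not depend on $i$.

Let $\nu$ be the product of the law of $Z_0$ and the measure giving mass $1/N_{e\cap[k-1]}$ to each $\bm j\in G_{e\cap[k-1]}$. Let $\xi_i\in L_r(\nu)$ be the result of integrating $T^{(i)}$ over $Z_i$. Let $\eta_i$ be the $L_r$-norm of $T^{(i)}$ in the variables $(\bm j,Z_0,Z_i)$. The pairs $(\xi_i,\eta_i)$ are i.i.d.\ functions of the $V_i$, with $\|\xi_i\|\le\eta_i$ and $\E\eta_i^r=Q_{k-1}^r$. By degeneracy, $\E\xi_i=0$.

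Pairs $(d,e)$ with $Q_{k-1}=0$ have $Q_k=0$ almost surely. For each of the others, divide $(\xi_i,\eta_i)$ by $3^{K/r}Q_{k-1}$, and form the $\ell_r$-direct sum over these at most $3^K$ pairs. This is again an $L_r$ space, and Lemma~\ref{lem:one} applies. It yields one choice of $(G_k,w^k)$ such that, for every pair,
\begin{gather*}
\Bigl\|\sum_iw_i^k\xi_i\Bigr\|\le\frac{C\lambda Q_{k-1}}{\sqrt{N_k}},\\
\frac1{N_k}\sum_{i\in G_k}\eta_i^r\le CQ_{k-1}^r,\qquad
\sum_i(w_i^k\eta_i)^2\le\frac{CQ_{k-1}^2}{N_k}.
\end{gather*}
If $k\in e$, the second bound is the first claim in \eqref{eq:step}. If $k\in d\setminus e$, then $T_k=\sum_iw_i^kT^{(i)}$. Given $\calA_k$ and $(\bm j,Z_0)$, the variables $T^{(i)}-\xi_i$ are independent and centred. The Marcinkiewicz--Zygmund inequality, followed by Minkowski's inequality in $L_{r/2}$, gives
\[
Q_k\le\Bigl\|\sum_iw_i^k\xi_i\Bigr\|+C\Bigl(\sum_i(w_i^k\eta_i)^2\Bigr)^{1/2}.
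\]
This proves the second claim in \eqref{eq:step}. \qed

\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Trimming]\label{lem:trim}
Let $0<t\le N_k/4$, $w\in\calW_k(t)$ and $|B|\le t$. Then $w$ has at most $t$ zero entries, $\|w\|_2\le\sqrt{2/N_k}$, and $\|w1_B\|_q\le2t^{1/q}/N_k$ for $q\in[1,2]$. Moreover,
\[
|w(B)|\le\tfrac12,\qquad\|w_B\|_1\le3,\qquad\|w_B-w\|_2\le7\sqrt t/N_k,\qquad w_B\in\calW_k(64t).
\]
\end{lemma}

\begin{proof}
Each zero entry contributes $1$ to $\sum_i(N_kw_i-1)^2$. We have $\|w\|_2^2\le1/N_k+t/N_k^2$ and $\|w1_B\|_2\le2\sqrt t/N_k$. H\"older's inequality gives the bound for $q<2$, and $q=1$ gives $|w(B)|\le2t/N_k\le1/2$. Hence $\|w_B\|_1\le2\sqrt2$. Finally, $w_B-w=(w(B)w-w1_B)/(1-w(B))$ has norm at most $4(1+\sqrt{2t/N_k})\sqrt t/N_k\le7\sqrt t/N_k$. The last claim follows from the triangle inequality.
\end{proof}

Part (i) of the next lemma is due to \citet{Polya}; we include its short proof.

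\begin{lemma}[Two-point interpolation]\label{lem:polya}\quad
\begin{enumerate}[(i)]
\item Let $J_0,J_1\subset\{0,\dots,m\}$ satisfy $|J_0\cap[0,i]|+|J_1\cap[0,i]|\ge i+1$ for $0\le i\le m$. If a polynomial $p$ of degree at most $m$ has $p^{(j)}(\omega)=0$ for $\omega\in\{0,1\}$ and $j\in J_\omega$, then $p=0$.
\item Every polynomial $\phi$ of degree at most $K$ satisfies
\[
|\phi(1)-\phi(0)|\le C\sum_{\omega\in\{0,1\}}\calM\bigl(|\phi'(\omega)|,\dots,|\phi^{(K)}(\omega)|\bigr).
\]
\item Let $x\in[0,\infty)^K$ and $L=\{j:x_j\ge\calM(x)\}$. There is a polynomial $\phi$ of degree at most $K$, depending only on $L$, with $\phi(0)=0$, $\phi(1)=1$ and $\phi^{(j)}(0)=\phi^{(j)}(1)=0$ for all $j\in[K]\setminus L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction and Rolle's theorem, $p^{(i)}$ has at least $|J_0\cap[0,i]|+|J_1\cap[0,i]|-i\ge1$ distinct zeros in $[0,1]$. Indeed, the zeros supplied by Rolle's theorem are interior, so the prescribed endpoint zeros add to them. If $p\ne0$, this is impossible for $i=\deg p$.

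(ii) Let $I_\omega$ be the set of $j\in[K]$ for which $|\phi^{(j)}(\omega)|$ is at most the value of $\calM$ at $\omega$. By the definition of a median, $|I_\omega\cap[i]|\ge\lceil i/2\rceil$ for all $i\in[K]$. By (i) with $m=K-1$, the map
\[
p\mapsto\sum_\omega\sum_{j\in I_\omega}|p^{(j-1)}(\omega)|
\]
is a norm on the polynomials of degree at most $K-1$. It therefore dominates $|\int_0^1p|$ up to a constant. There are finitely many pairs $(I_0,I_1)$, so the constant depends only on $K$. Take $p=\phi'$.

(iii) Some $l\le\lceil K/2\rceil$ has $|L\cap[2l-1]|\ge l$. Take the least such $l$, and put $J=[2l-1]\setminus L$. By minimality, $|J\cap[i]|\ge\lceil i/2\rceil$ for $i\le2l-2$, and hence $|J|=l-1$. Thus (i) applies with $m=2l-1$ and $J_0=J_1=J\cup\{0\}$. The corresponding evaluation map from polynomials of degree at most $2l-1$ to $\R^{2l}$ is injective, hence onto. Derivatives of order above $2l-1$ vanish automatically.
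\end{proof}

The following lemma is the one-dimensional step of Theorem~\ref{thm:balance}. Its comparison of empirical and population variances follows the localisation method of \citet{BBM}.

\begin{lemma}[Balancing independent vectors]\label{lem:one}
Let $m=N_k$ and $1\le t\le m/4$. Let $(\xi_i,\eta_i)_{i\in[m]}$ be i.i.d., with $\xi_i$ centred in a separable space $L_r(\nu)$, $\|\xi_i\|\le\eta_i$ and $\E\eta_i^r\le1$. With probability at least $1-3\exp(-ct)$, there are measurably chosen $w\in\calW_k(t)$ and $G\supset\supp w$ such that
\[
\Bigl\|\sum_iw_i\xi_i\Bigr\|\le C\Bigl\{\frac1{\sqrt m}+\Bigl(\frac tm\Bigr)^{1-1/r}\Bigr\},\qquad
\sum_{i\in G}\eta_i^r\le3m,\qquad\sum_iw_i^2\eta_i^2\le\frac Cm.
\]
\end{lemma}

\begin{proof}
Let $x=t/C_0$, with a universal $C_0$ fixed below. We prove the claim with probability $1-3\exp(-x)$, so we may assume $x\ge1$. Put
\[
b=(m/x)^{1/r},\qquad h=\sqrt{x/m},\qquad\Delta=\sqrt{r/m}+bh^2,\qquad G=\{i:\eta_i\le b\},
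\]
and $\xi_i'=\xi_i1_G(i)$. Note that $bh^2=b^{1-r}=(x/m)^{1-1/r}$.

\emph{Step 1 (truncation).} The sum $S=\sum_i\min(1,\eta_i^r/b^r)$ has independent terms in $[0,1]$ and mean at most $x$. Hence $\E\exp(S)\le\exp(2x)$, and $S\le3x$ with probability at least $1-\exp(-x)$. On this event, $|G^c|\le3x$ and $\sum_G\eta_i^r\le3m$. Also, $\|\E\xi_i'\|\le b^{1-r}\le\Delta$. For independent signs $\epsilon_i$, the inequalities of Khintchine and Minkowski give $\E\|m^{-1}\sum_i\epsilon_i\xi_i'\|\le\sqrt{r/m}$.

\emph{Step 2 (an empirical Bernstein bound).} We use Talagrand's inequality in the form of \citet{Bousquet}, combined with symmetrisation. Consider a separable class of functions bounded by $b$, with second moments at most $\sigma^2$ and Rademacher average $\mathcal R$. With probability at least $1-\exp(-z)$, all its empirical means are within $C(\mathcal R+\sigma\sqrt{z/m}+bz/m)$ of their expectations. Here and in the rest of this step, $C$ is universal.

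For $y$ in the dual unit ball, put $\sigma_y^2=\E\langle y,\xi_1'\rangle^2\le1$ and $\widehat\sigma_y^2=m^{-1}\sum_i\langle y,\xi_i'\rangle^2$. For each integer $0\le l\le l_0=\lceil\log_2\sqrt x\rceil$, apply the inequality with $z=2x$ to the functions $\langle y,\xi'\rangle$ with $\sigma_y\le2^{-l}$, and to their squares. The squares are bounded by $b^2$, have second moments at most $b^24^{-l}$, and have Rademacher average at most $4b\sqrt{r/m}$ by the contraction principle. The total failure probability is at most $2(l_0+1)\exp(-2x)\le2\exp(-x)$.

Each $y$ belongs to a level with $2^{-l}\le2\sigma_y+x^{-1/2}$, and $hx^{-1/2}\le\Delta$. Writing $\bar\xi=m^{-1}\sum_i\xi_i'$, we obtain for all $y$
\[
\langle y,\bar\xi\rangle\le C(h\sigma_y+\Delta),\qquad\sigma_y^2\le\widehat\sigma_y^2+Cb(h\sigma_y+\Delta).
\]
Multiply the second inequality by $h^2$ and use $bh^2\le\Delta$. This gives $h\sigma_y\le h\widehat\sigma_y+C\Delta$. Hence $\langle y,\bar\xi\rangle\le C_1(h\widehat\sigma_y+\Delta)$ for all $y$, with $C_1$ universal.

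\emph{Step 3 (duality).} The compact convex set $\{m^{-1}\sum_iz_i\xi_i':\|z\|_2\le C_1\sqrt x\}$ has support function $C_1h\widehat\sigma_y$. By the Hahn--Banach theorem, its distance from $\bar\xi$ is at most $C_1\Delta$. Thus some $z$ with $\|z\|_2\le C_1\sqrt x$ satisfies $\|m^{-1}\sum_i(1-z_i)\xi_i'\|\le C_1\Delta$. Taking the one of least Euclidean norm makes the choice measurable.

Put $\omega_i=(1-z_i)1_G(i)$ and $C_0=4(C_1^2+3)$. Then $\sum_i(\omega_i-1)^2\le t/4$, so the average $\bar\omega$ is at least $1/2$. The vector $w=\omega/(m\bar\omega)$ satisfies
\[
\sum_i(mw_i-1)^2=\bar\omega^{-2}\sum_i(\omega_i-\bar\omega)^2\le t,\qquad\Bigl\|\sum_iw_i\xi_i\Bigr\|\le2C_1\Delta.
\]
Finally, $(mw_i)^2\le2+2(mw_i-1)^2$ gives
\[
m^2\sum_iw_i^2\eta_i^2\le2\sum_{i\in G}\eta_i^2+2tb^2\le(6+2C_0)m.\qedhere
\]
\end{proof}

A set of cells is \emph{transversal} if any two of its members differ in every coordinate. The observations on such a set are i.i.d., a fact that is central to the local inequality of \citet{CC}. We combine it with the long ghost sample used in the theory of $\varepsilon$-nets \citep{KPW}.

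\begin{lemma}[Approximation outside a few clusters]\label{lem:approx}
Let $\calF$ be pointwise measurable and VC-type with $\|F\|_{P,2}=1$. Let $n\ge4$, $\varepsilon\in(0,1]$ and $\ell=v\log(A\overline N/\varepsilon)$. There is a partition of $\calF$ into at most $\exp(C\ell)$ parts of $L_2(P)$-diameter at most $\varepsilon$ with the following property. For each integer $m\in[C\ell,n]$, on an event of probability at least $1-3\exp(-m/2)$, any $f,f'$ in the same part admit sets $B_k\subset[N_k]$ with $|B_k|\le2m$ such that
\[
|f(X_{\bi})-f'(X_{\bi})|\le\varepsilon\quad\text{whenever }i_k\notin B_k\text{ for all }k.
\]
\end{lemma}

\begin{proof}
Put $L=N^3$ and $\varepsilon_0=\varepsilon/\sqrt{8L}$. By the law of large numbers, the VC-type condition also bounds packing numbers in $L_2(P)$. Hence $\calF$ splits into at most $(CA/\varepsilon_0)^v$ parts of diameter less than $\varepsilon_0$. Let $\calD$ consist of the functions $(f-f')1\{F\le N\}$ with $f,f'$ in the countable subclass and $\|f-f'\|_{P,2}<\varepsilon_0$.

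Draw $L$ independent points from $P$. Call $I\subset[L]$ \emph{isolated} if some $g\in\calD$ has $|g|>\varepsilon$ at the points in $I$ and $|g|\le\varepsilon/2$ at the others. Apply the VC-type condition to the empirical law of the points at which $F\le N$. It shows that $\calD$ is covered, in the maximum norm on the $L$ points, by at most $H=(8AN\sqrt L/\varepsilon)^{2v}$ balls of radius $\varepsilon/4$. Functions isolating different sets lie in different balls. By exchangeability, $[m]$ is isolated with probability at most $H/\binom Lm\le HN^{-2m}$.

Suppose that some $g\in\calD$ has $|g|>\varepsilon$ at the first $m$ points. Given these points, Chebyshev's inequality shows that this $g$ isolates $[m]$ with probability at least $1-4L\varepsilon_0^2/\varepsilon^2=1/2$. Such a $g$ therefore exists with probability at most $2HN^{-2m}$. Also, $F>N$ holds at $m$ independent points with probability at most $N^{-2m}$.

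There are at most $N^m$ transversal sets of size $m$, and $\log H\le m/2$ if $C$ is large. Outside an event of probability $(2H+1)N^{-m}\le3\exp(-m/2)$, no transversal of size $m$ lies in $\{\bi:F(X_{\bi})>N\}$ or in any of the sets $\{\bi:|g(X_{\bi})|>\varepsilon\}$, $g\in\calD$. By pointwise approximation and dominated convergence, the latter conclusion extends to $g=(f-f')1\{F\le N\}$ for all $f,f'$ in the same part.

Choose a maximal transversal in each of these two sets of cells, and let $B_k$ collect their $k$-th coordinates. By maximality, every cell in either set has $i_k\in B_k$ for some $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arcones and Gin\'e(1993)]{AG} Arcones, M. A. and E. Gin\'e (1993): ``Limit theorems for $U$-processes,'' \emph{Annals of Probability}, 21, 1494--1542.

\bibitem[Arkhangelsky et al.(2021)]{SDID} Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager (2021): ``Synthetic difference-in-differences,'' \emph{American Economic Review}, 111, 4088--4118.

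\bibitem[Bartl and Mendelson(2025)]{BM} Bartl, D. and S. Mendelson (2025): ``Uniform mean estimation via generic chaining,'' arXiv:2502.15116.

\bibitem[Bartlett et al.(2005)]{BBM} Bartlett, P. L., O. Bousquet, and S. Mendelson (2005): ``Local Rademacher complexities,'' \emph{Annals of Statistics}, 33, 1497--1537.

\bibitem[Bousquet(2002)]{Bousquet} Bousquet, O. (2002): ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{Comptes Rendus Math\'ematique}, 334, 495--500.

\bibitem[Catoni(2012)]{Catoni} Catoni, O. (2012): ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 48, 1148--1185.

\bibitem[Chen and Chiang(2026)]{CC} Chen, K. and H. D. Chiang (2026): ``Cross-fitting-free debiased machine learning with multiway dependence,'' arXiv:2602.11333.

\bibitem[Chen and Kato(2020)]{CK} Chen, X. and K. Kato (2020): ``Jackknife multiplier bootstrap: Finite sample approximations to the $U$-process supremum with applications,'' \emph{Probability Theory and Related Fields}, 176, 1097--1163.

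\bibitem[Chiang et al.(2023)]{CKS} Chiang, H. D., K. Kato, and Y. Sasaki (2023): ``Inference for high-dimensional exchangeable arrays,'' \emph{Journal of the American Statistical Association}, 118, 1595--1605.

\bibitem[Davezies et al.(2021)]{DDG} Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Annals of Statistics}, 49, 845--862.

\bibitem[Devroye et al.(2016)]{DLLO} Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016): ``Sub-Gaussian mean estimators,'' \emph{Annals of Statistics}, 44, 2695--2725.

\bibitem[Diakonikolas et al.(2020)]{DKP} Diakonikolas, I., D. M. Kane, and A. Pensia (2020): ``Outlier robust mean estimation with subgaussian rates via stability,'' \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Duchi and Namkoong(2019)]{DN} Duchi, J. and H. Namkoong (2019): ``Variance-based regularization with convex objectives,'' \emph{Journal of Machine Learning Research}, 20(68), 1--55.

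\bibitem[Gin\'e et al.(2000)]{GLZ} Gin\'e, E., R. Lata{\l}a, and J. Zinn (2000): ``Exponential and moment inequalities for $U$-statistics,'' in \emph{High Dimensional Probability II}, Birkh\"auser, 13--38.

\bibitem[Hounyo et al.(2026)]{HLSW} Hounyo, U., J. Lin, X. Song, and H. Wang (2026): ``Uniform inference for two-way clustered data,'' arXiv:2611.16584.

\bibitem[Joly and Lugosi(2016)]{JL} Joly, E. and G. Lugosi (2016): ``Robust estimation of $U$-statistics,'' \emph{Stochastic Processes and their Applications}, 126, 3760--3773.

\bibitem[Kallenberg(2005)]{Kallenberg} Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.

\bibitem[Koml\'os et al.(1992)]{KPW} Koml\'os, J., J. Pach, and G. Woeginger (1992): ``Almost tight bounds for $\varepsilon$-nets,'' \emph{Discrete \& Computational Geometry}, 7, 163--173.

\bibitem[LeMinh(2026)]{LeMinh} LeMinh, T. (2026): ``Uniform inference for $U$-statistics of exchangeable arrays under degeneracy,'' arXiv:2611.11388.

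\bibitem[Menzel(2021)]{Menzel} Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more dimensions,'' \emph{Econometrica}, 89, 2143--2188.

\bibitem[Minsker and Yao(2026)]{MY} Minsker, S. and S. Yao (2026): ``Deviation inequalities for $U$-processes of growing order, with applications to half-space depth,'' arXiv:2608.12056.

\bibitem[P\'olya(1931)]{Polya} P\'olya, G. (1931): ``Bemerkung zur Interpolation und zur N\"aherungstheorie der Balkenbiegung,'' \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 11, 445--449.

\bibitem[Steinhardt et al.(2018)]{SCV} Steinhardt, J., M. Charikar, and G. Valiant (2018): ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{Innovations in Theoretical Computer Science}.

\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

\end{thebibliography}
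\end{document}
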